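\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\MM}{\mathbf{M}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\VV}{\mathcal{V}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\tr}{tr}

\title{A short proof of the eigenvalue modification theorem\\
for symplectic matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $S$ be a complex symplectic matrix with eigenvectors $x_1,x_2$ for
$\lambda,1/\lambda$ such that $x_1^TJx_2=1$. A theorem of Saltenberger
describes all updates $S+[\,x_1\;x_2\,]C^T$ that are symplectic and replace
$\lambda,1/\lambda$ by a prescribed pair $\mu,1/\mu$. We prove this theorem,
with no additional hypothesis, by splitting off the plane spanned by $x_1$ and
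$x_2$. Its two conditions prescribe the trace and the determinant of the updated
matrix on that plane. The proof needs neither Rado's theorem nor the reduction
of a quadratic matrix equation. The same splitting gives the Jordan form of the
updated matrix, and the theorem carries over to symplectic pencils with
nonsingular coefficients.
\end{abstract}

\section{Introduction}\label{sec:intro}

Deflation, pole assignment and the construction of nonnegative matrices with a
given spectrum all call for moving a few eigenvalues of a matrix while the others
stay in place \cite{Bru,Perfect}. A.~Brauer \cite{Brauer} showed that a rank-one
update along an eigenvector does this for one eigenvalue. His result is the case
$k=1$ of the following theorem, published in \cite{Perfect}. We quote it as
background only.

\begin{theorem}[Rado]\label{thm:rado}
Suppose that $A\in\MM_n(\CC)$ has the eigenvalues $\lambda_1,\dots,\lambda_n$
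and that $AX=X\Lambda$, where $X\in\MM_{n\times k}(\CC)$ has rank $k$ and
$\Lambda=\diag(\lambda_1,\dots,\lambda_k)$. For each $C\in\MM_{n\times k}(\CC)$,
the eigenvalues of $A+XC^T$ are those of $\Lambda+C^TX$ together with
$\lambda_{k+1},\dots,\lambda_n$.
\end{theorem}

Our subject is the corresponding problem for \emph{symplectic} matrices, that
is, for $S\in\MM_{2n}(\CC)$ with
\[
S^TJS=J,\qquad J=J_{2n}=\begin{bmatrix}0&I_n\\-I_n&0\end{bmatrix}.
\]
Such matrices are nonsingular, and their eigenvalues come in reciprocal pairs.
Saltenberger \cite{Salt} therefore considered the following question.

\begin{quote}\itshape
If the columns of $X=[\,x_1\;x_2\,]$ are eigenvectors of $S$ for
$\lambda_1,\lambda_1^{-1}$, which updates $\hat S=S+XC^T$ are symplectic and
exchange this pair for $\mu,\mu^{-1}$, keeping all other eigenvalues?
\end{quote}

His main theorem \cite[Thm.~3]{Salt} gives the answer when $x_1^TJx_2=1$. The
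proof in \cite{Salt}, which is the only earlier one we know, expands
$\hat S^TJ\hat S=J$ into a quadratic matrix equation for $C$. A range argument,
a substitution and two pseudoinverses reduce this to the $2\times2$ equation
$R-R^T+R^TJ_2R=0$, which is evaluated entrywise. Theorem~\ref{thm:rado} then
leads to two spectral conditions, one of which turns out to repeat the condition
already found.

We keep only the last $2\times 2$ computation of that proof. The rest is replaced
by one observation: \emph{if $\hat S$ is symplectic, it agrees with $S$ on the
$J$-orthogonal complement of $\range(X)$.} Structure and spectrum are then both
decided in a plane, where being symplectic means having determinant one. This
also explains the repeated condition.

The tools are classical. Splitting off a nondegenerate subspace and the equality
$\mathrm{Sp}_2=\mathrm{SL}_2$ belong to elementary symplectic geometry
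\cite{Artin,OMeara}. The observation above is a variant, for $M=\hat SS^{-1}$, of
the fact that an isometry $M$ fixes the orthogonal complement of $\range(M-I)$
pointwise \cite{OMeara}. Changing a matrix on one of two complementary invariant
subspaces is known as updating with no spillover. Ganai and Adhikari
\cite[Thm.~2.7]{Ganai} construct such updates in the Lie and Jordan algebras of a
scalar product, under a separation condition on the spectra. Symplectic updates
of low rank are also studied in \cite{MMRR} and \cite{Mehl}, where the aim is the
generic change of the Jordan form. Our contribution is the shorter route to
Saltenberger's theorem.

Section~\ref{sec:main} contains the complete proof, followed by a criterion for
its hypothesis to hold. Sections~\ref{sec:segre} and~\ref{sec:pencils} draw
consequences for Segre characteristics and for pencils. We do not treat the
results of \cite{Salt} on norms, commutativity and condition numbers.

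\subsection{Notation}

We write $\MM_{m\times n}(\CC)$ for the complex $m\times n$ matrices,
$\MM_n(\CC)$ for the square ones, and $^T$ for transposition without conjugation.
Eigenvalues are listed with algebraic multiplicity. The Segre characteristic of
an eigenvalue is the list of the sizes of its Jordan blocks. For a subspace
$\mathcal W\subseteq\CC^{2n}$ we put
\[
\mathcal W^\perp=\{v\in\CC^{2n}: w^TJv=0\text{ for all }w\in\mathcal W\}.
\]
Since $J$ is nonsingular and $J^T=-J$, we have
$\dim\mathcal W^\perp=2n-\dim\mathcal W$ and $\mathcal W^{\perp\perp}=\mathcal W$.

\section{Symplectic Eigenvalue Modification}\label{sec:main}

Let $S$ be symplectic with eigenvalues
$\lambda_1,\lambda_1^{-1},\dots,\lambda_n,\lambda_n^{-1}$, let $\mu\neq0$, and
let $X\in\MM_{2n\times2}(\CC)$ satisfy
\begin{equation}\label{eq:hyp}
SX=X\Lambda,\qquad \Lambda=\diag(\lambda_1,\lambda_1^{-1}),\qquad X^TJX=J_2 .
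\end{equation}
Put $\UU=\range(X)$ and $\VV=\UU^\perp=\ker(X^TJ)$. As $X^TJX$ is nonsingular,
$X$ has rank two and $\UU\cap\VV=\{0\}$, so $\CC^{2n}=\UU\oplus\VV$. A symplectic
matrix $M$ that leaves $\UU$ invariant also leaves $\VV$ invariant, because
$M\UU=\UU$ and $(Mu)^TJ(Mv)=u^TJv=0$ for $u\in\UU$, $v\in\VV$. In particular,
$S\VV=\VV$, and hence $\ker(X^TJ^TS)=\VV$.

Every matrix $\hat S=S+XC^T$ leaves $\UU$ invariant, since
\[
\hat SX=X\Omega,\qquad \Omega:=\Lambda+C^TX .
\]
If $\hat S$ is symplectic, it therefore leaves $\VV$ invariant, and
\[
XC^Tv=\hat Sv-Sv\in\UU\cap\VV=\{0\}\qquad\text{for all }v\in\VV .
\]
Thus $C^T$ vanishes on the kernel of $X^TJ^TS$, so its rows are linear
combinations of the rows of $X^TJ^TS$. \emph{Hence $\hat S$ can be symplectic
only if $C^T=RX^TJ^TS$ for some $R\in\MM_2(\CC)$.}

Now let $C^T=RX^TJ^TS$ with an arbitrary $R=[r_{ij}]\in\MM_2(\CC)$. Then $S$ and
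$\hat S$ have the same restriction $S_0$ to $\VV$. With respect to
$\UU\oplus\VV$, and with the columns of $X$ as basis of $\UU$,
\begin{equation}\label{eq:split}
S=\Lambda\oplus S_0,\qquad \hat S=\Omega\oplus S_0 .
\end{equation}
The two subspaces are $J$-orthogonal, and $S_0$ preserves the form $y^TJz$ on
$\VV$. So $\hat S$ is symplectic exactly when it preserves the form on $\UU$,
that is, when $\Omega^TJ_2\Omega=J_2$. This means $\det\Omega=1$, because
$\Omega^TJ_2\Omega=(\det\Omega)J_2$ for every $2\times2$ matrix. Moreover, by
\eqref{eq:split}, $\hat S$ has the eigenvalues
$\mu,\mu^{-1},\lambda_2,\lambda_2^{-1},\dots,\lambda_n,\lambda_n^{-1}$ exactly
when $\Omega$ has the eigenvalues $\mu,\mu^{-1}$. \emph{Hence $\hat S$ has both
properties if and only if $\tr\Omega=\mu+\mu^{-1}$ and $\det\Omega=1$.}

Finally, \eqref{eq:hyp} gives $X^TJ^TSX=-J_2\Lambda$, so that, as in
\cite[eq.~(9)]{Salt},
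\begin{equation}\label{eq:omega}
\Omega=(I_2-RJ_2)\Lambda=
\begin{bmatrix}1+r_{12}&-r_{11}\\ r_{22}&1-r_{21}\end{bmatrix}
\begin{bmatrix}\lambda_1&0\\0&\lambda_1^{-1}\end{bmatrix}.
\end{equation}
Its trace is $\lambda_1(1+r_{12})+\lambda_1^{-1}(1-r_{21})$, and its determinant
is $(1+r_{12})(1-r_{21})+r_{11}r_{22}$. Equating these to $\mu+\mu^{-1}$ and $1$
completes the proof of both directions of the theorem.

\begin{theorem}[{Saltenberger \cite[Thm.~3]{Salt}}]\label{thm:main}
Suppose that $S\in\MM_{2n}(\CC)$ is symplectic with eigenvalues
$\lambda_1,\lambda_1^{-1},\dots,\lambda_n,\lambda_n^{-1}$, that
$X\in\MM_{2n\times2}(\CC)$ satisfies \eqref{eq:hyp}, and that
$\mu\in\CC\setminus\{0\}$. For $C\in\MM_{2n\times2}(\CC)$ the following are
equivalent.
\begin{enumerate}
\item[(i)] $\hat S=S+XC^T$ is symplectic, and its eigenvalues are
$\mu,\mu^{-1},\lambda_2,\lambda_2^{-1},\dots,\lambda_n,\lambda_n^{-1}$.
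\item[(ii)] $C^T=RX^TJ^TS$ for some $R=[r_{ij}]\in\MM_2(\CC)$ with
\begin{align}
\lambda_1r_{12}-\lambda_1^{-1}r_{21}
  &=(\mu+\mu^{-1})-(\lambda_1+\lambda_1^{-1}),\label{eq:trace}\\
r_{12}-r_{21}+r_{11}r_{22}-r_{12}r_{21}&=0.\label{eq:det}
\end{align}
\end{enumerate}
\end{theorem}

The complement $\VV$ was defined by the form and not by the spectrum. For this
reason the argument covers multiple eigenvalues, nondiagonalizable $S$, the values
$\lambda_1=\pm1$ and $\mu=\pm1$, and targets $\mu$ that are already eigenvalues
of $S$, without separate cases.

\begin{remark}\label{rem:param}
The map $R\mapsto\Omega$ in \eqref{eq:omega} is a bijection of $\MM_2(\CC)$ with
inverse $R=(\Omega\Lambda^{-1}-I_2)J_2$. The solutions of \eqref{eq:trace} and
\eqref{eq:det} thus correspond to the $2\times2$ matrices $\Omega$ with
eigenvalues $\mu,\mu^{-1}$. The diagonal choices $\diag(\mu,\mu^{-1})$ and
$\diag(\mu^{-1},\mu)$ give
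\[
R_1=\begin{bmatrix}0&\mu/\lambda_1-1\\1-\lambda_1/\mu&0\end{bmatrix},\qquad
R_2=\begin{bmatrix}0&1/(\lambda_1\mu)-1\\1-\lambda_1\mu&0\end{bmatrix},
\]
which are the two solutions singled out in \cite[eq.~(23)]{Salt}.
\end{remark}

\subsection{When Theorem~\ref{thm:main} applies}

After scaling, any eigenvectors $x_1,x_2$ for $\lambda_1,\lambda_1^{-1}$ with
$x_1^TJx_2\neq0$ satisfy \eqref{eq:hyp}. Orthogonal complements also tell us when
such vectors exist. Put $N=S-\lambda_1I_{2n}$. From $S^TJ=JS^{-1}$ we get
$N^TJ=J(S^{-1}-\lambda_1I_{2n})$, so the eigenspace of $S$ for $\lambda_1^{-1}$
is $\ker(N^TJ)=\range(N)^\perp$. A vector $x_1\in\ker N$ therefore has a suitable
partner $x_2$ exactly when $x_1\notin\range(N)^{\perp\perp}=\range(N)$. In a
Jordan basis one sees that $\ker N\not\subseteq\range(N)$ exactly when
$\lambda_1$ has a block of size one. This recovers the criterion of
\cite[Thm.~4]{Salt}.

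\begin{theorem}
Let $\lambda_1$ be an eigenvalue of a symplectic matrix $S\in\MM_{2n}(\CC)$. A
matrix $X$ satisfying \eqref{eq:hyp} exists if and only if the number $1$ occurs
in the Segre characteristic of $\lambda_1$.
\end{theorem}

\section{Segre Characteristics}\label{sec:segre}

In \cite[Sec.~4.2]{Salt} the Segre characteristics of $\hat S$ are found by
following Jordan chains, with separate arguments for the old, the new and the
unchanged eigenvalues. The splitting \eqref{eq:split} gives all of them at once.

\begin{theorem}\label{thm:segre}
In the setting of Theorem~\ref{thm:main}, let $\hat S=S+XRX^TJ^TS$, where $R$
satisfies \eqref{eq:trace} and \eqref{eq:det}. The Jordan form of $\hat S$ is
obtained from that of $S$ by removing two $1\times1$ blocks $[\lambda_1]$,
$[\lambda_1^{-1}]$ and inserting
\begin{enumerate}
\item[(i)] two $1\times1$ blocks $[\mu]$, $[\mu^{-1}]$, if $\mu\neq\pm1$ or
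$R=R_1$;
\item[(ii)] one $2\times2$ block for $\mu$, if $\mu=\pm1$ and $R\neq R_1$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:split}, the Jordan blocks of $\Lambda$ are replaced by those of
$\Omega$. If $\mu\neq\pm1$, then $\Omega$ has two distinct eigenvalues. If
$\mu=\pm1$, then $\Omega$ has the double eigenvalue $\mu$ and is diagonalizable
exactly when $\Omega=\mu I_2$. By Remark~\ref{rem:param} this means $R=R_1$,
which here equals $R_2$.
\end{proof}

\begin{remark}
If $S$ is diagonalizable and $\mu\neq\pm1$, it follows that $\hat S$ is
diagonalizable for every admissible $R$. The assertion in \cite[Cor.~2]{Salt} that
diagonalizability of $\hat S$ forces $R\in\{R_1,R_2\}$ thus needs the hypothesis
$\mu=\pm1$. An example with $n=1$ is $S=\diag(2,1/2)$, $X=I_2$ and
$\hat S=\Omega=\left[\begin{smallmatrix}3&1\\0&1/3\end{smallmatrix}\right]$.
\end{remark}

\section{Symplectic Matrix Pencils}\label{sec:pencils}

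A pencil $A-\lambda B$ with $A,B\in\MM_{2n}(\CC)$ is \emph{symplectic} if
$AJA^T=BJB^T$. Following \cite[Sec.~6]{Salt}, we assume that $A$ and $B$ are
nonsingular and pass to $B^{-1}A$.

\begin{theorem}
Let $A-\lambda B$ be a symplectic pencil with $A,B$ nonsingular and with
eigenvalues $\lambda_1,\lambda_1^{-1},\dots,\lambda_n,\lambda_n^{-1}$. Suppose
that $AX=BX\diag(\lambda_1,\lambda_1^{-1})$, $X^TJX=J_2$ and $\mu\neq0$. Then
$(A+BXC^T)-\lambda B$ is symplectic with eigenvalues
$\mu,\mu^{-1},\lambda_2,\lambda_2^{-1},\dots,\lambda_n,\lambda_n^{-1}$ if and
only if $C^T=RX^TJ^TB^{-1}A$ for some $R$ satisfying \eqref{eq:trace} and
\eqref{eq:det}.
\end{theorem}

\begin{proof}
For any $M\in\MM_{2n}(\CC)$, the pencil $BM-\lambda B$ has the eigenvalues of $M$,
and it is symplectic exactly when $MJM^T=J$. This is equivalent to $M^TJM=J$,
since both equations say that $J^TM^TJ$ is the inverse of $M$. Take
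$M=S:=B^{-1}A$ and then $M=S+XC^T$, and apply Theorem~\ref{thm:main}.
\end{proof}

\section{Summary}

Two eigenvectors of a symplectic matrix with $x_1^TJx_2=1$ span an invariant
plane whose $J$-orthogonal complement is also invariant. An update with range in
this plane that keeps the matrix symplectic must vanish on the complement.
Saltenberger's theorem therefore amounts to prescribing the trace and the
determinant of one $2\times2$ matrix, and this matrix also determines the change
of the Jordan form.

\begin{thebibliography}{9}

\bibitem{Artin} E.~Artin, \emph{Geometric Algebra}, Interscience, New York, 1957.

\bibitem{Brauer} A.~Brauer, Limits for the characteristic roots of a matrix.~IV:
Applications to stochastic matrices, \emph{Duke Math. J.} 19 (1952), 75--91.

\bibitem{Bru} R.~Bru, R.~Cant\'o, R.~L.~Soto and A.~M.~Urbano, A Brauer's theorem
and related results, \emph{Cent. Eur. J. Math.} 10 (2012), 312--321.

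\bibitem{Ganai} T.~Ganai and B.~Adhikari, Preserving spectral properties of
structured matrices under structured perturbations, arXiv:2006.09434, 2020.

\bibitem{Mehl} C.~Mehl, Low-rank perturbation of symplectic matrices,
arXiv:2610.20646, 2026.

\bibitem{MMRR} C.~Mehl, V.~Mehrmann, A.~C.~M.~Ran and L.~Rodman, Eigenvalue
perturbation theory of symplectic, orthogonal, and unitary matrices under generic
structured rank one perturbations, \emph{BIT} 54 (2014), 219--255.

\bibitem{OMeara} O.~T.~O'Meara, \emph{Symplectic Groups}, Mathematical
Surveys~16, American Mathematical Society, Providence, 1978.

\bibitem{Perfect} H.~Perfect, Methods of constructing certain stochastic
matrices.~II, \emph{Duke Math. J.} 22 (1955), 305--311.

\bibitem{Salt} P.~Saltenberger, Structure-preserving eigenvalue modification of
symplectic matrices and matrix pencils, arXiv:2301.13548, 2023.

\end{thebibliography}
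\end{document}
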